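# Learning Symmetric Dynamical Systems through Arbitrary Nonlinear Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a polynomial-time algorithm that learns to predict a symmetric linear dynamical system seen only through an unknown nonlinear channel. The channel may be any randomized function of a constant number of linear readouts. The algorithm approaches the Bayes-optimal predictor, at a cost that depends on neither the hidden dimension nor the spectral gap. To our knowledge, no polynomial-time method was available even for a known system and channel. Without symmetry, the known-system problem is as hard as Ring-LWE. The main step shows that the spectral decay behind wave filtering survives every nonlinearity: the exponentially large Hankel matrix of observation probabilities has polynomial approximate rank.

## 1 Introduction

Many time series are modeled as nonlinear views of a latent linear dynamical system (LDS). Neural spike counts, asset returns with stochastic volatility, quantized sensor readings and phase measurements all have this form. Long memory is common in such data, and modeling it takes many hidden modes with eigenvalues close to one.

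With linear observations, the Kalman filter gives the optimal prediction. With nonlinear observations, the posterior is a high-dimensional distribution that may have many modes. Prediction is then difficult even when the model is known, and learning adds a non-convex problem on top of it.

Hazan, Singh and Zhang [HSZ17] showed that symmetry of the transition matrix removes the dependence on dimension and spectral gap from *linear* prediction. Their wave filters compress the past into polylogarithmically many features, and they expressed the hope that the tool would reach more general models. Tabulating nonlinear functions of those features takes quasi-polynomial time. Moreover, under a nonlinear channel the features are not observed. This paper overcomes both obstacles.

### 1.1 Our contributions

Consider a stationary system with hidden state $h_t\in\mathbb R^d$, readout $z_t\in\mathbb R^m$, and observation $y_t$ in an alphabet of size $q$:
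$$h_{t+1}=Ah_t+\eta_t,\qquad z_t=Ch_t,\qquad y_t\sim\mathcal O(\cdot\mid z_t).$$
Here $0\preceq A\preceq I$, and the noise is Gaussian with a covariance that commutes with $A$, as isotropic noise does. The channel $\mathcal O$ need not be smooth, monotone or invertible. The learner knows none of $d,A,C,\mathcal O$. Let $R$ bound the ratio of the readout's variance to that of the fresh noise it receives in one step.

**Theorem 1 (Main regret bound; informal).** *On a single trajectory, a polynomial-time algorithm has expected log-loss regret at most*
$$\mathrm{poly}(m,q,R)\cdot T^{1-\Omega(1/m)}$$
*against the Bayes predictor that knows the system and uses the whole past.*

With independent trajectories, we learn the entire law of the observations.

**Theorem 2 (Batch version; informal).** *The law of $L$ consecutive observations can be learned to total variation distance $\varepsilon$, with efficiently computable conditional probabilities, using $\mathrm{poly}((LR)^m,q,1/\varepsilon)$ time and samples.*

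Both bounds are polynomial for fixed $m$. They hold for every $d$, and $A$ may have eigenvalues equal or arbitrarily close to one. For a known model, the method also computes posterior expectations of bounded functions of the hidden state (Corollary 4.7).

Two further results show the role of symmetry. Theorem 2 extends to a class of systems with nonlinear feedback that preserves reversibility (Proposition 5.1). For non-symmetric $A$ it fails under the Ring-LWE assumption, already for $m=2$ and a known model (Proposition 5.2).

Unlike [HSZ17], we assume stochastic data and have no control inputs. Our polynomials have large degree, and we do not claim that the algorithm is practical.

### 1.2 Related work

Spectral filtering has been extended to asymmetric systems [HLS+18, RAH26], to Kalman prediction [RJR20], and to nonlinear systems through comparison with linear observers [DBH25]. These methods predict linearly from filtered data. Particle filters address the nonlinear Bayes predictor of a known model, but their long-horizon guarantees generally rely on mixing, and high dimension is a known obstacle [RvH15].

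General hidden Markov models are as hard to learn as noisy parities [MR05], and spectral algorithms assume well-conditioned parameters [HKZ12]. Discretizing our system gives exponentially many states and no such conditioning. Short-window prediction [SKLV18] costs time exponential in $1/\varepsilon$. Conditional queries avoid the parity barrier for low-rank models [KKMZ23, LM24].

Our algorithm uses observable operators [Jae00] and borrows two devices from the query algorithm of [GLS25]: a convex program along the whole observed word, and a determinant potential that limits the number of features. We use reversibility in place of queries.

The decay bound uses rational approximation, as in [BT17], and the Hermite expansion of Gaussian conditional expectation [Jan97]. Its counting step has a precedent in physics, where logarithmic entanglement leads to tensor networks of polynomial size [VC06, CL08, VA24].

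## 2 Preliminaries

### 2.1 Symmetric systems with nonlinear observations

We rescale the eigencoordinates of $A$ to have unit stationary variance.

**Definition 2.1.** A *symmetric system with parameters $(m,q,R)$* is a stationary process
$$h_t\sim\mathcal N(0,I_d),\quad h_{t+1}=Ah_t+\eta_t,\quad z_t=Ch_t,\quad y_t\sim\mathcal O(\cdot\mid z_t),$$
with independent noise $\eta_t\sim\mathcal N(0,I-A^2)$, subject to:

1. $A$ is symmetric and $0\preceq A\preceq I$.
2. $CC^\top\preceq RI_m$ and $C(I-A^2)C^\top\succeq I_m$.
3. $\mathcal O$ is a measurable channel into an alphabet $\mathcal Y$ of size $q\ge2$, applied independently at each time.

Condition 2 does not impose a spectral gap. Suppose unit Gaussian noise is added to a readout $C_0h_t$ before the channel acts. Treating that noise as $m$ extra modes with eigenvalue zero gives $R=1+\|C_0\|^2$, whatever $A$ is. A real-valued observation fits the definition after any finite quantization.

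### 2.2 Sequence prediction under logarithmic loss

Write $p(u)$ for the probability that consecutive observations spell the word $u$. At time $t$, the learner announces a distribution $\hat y_t$ on $\mathcal Y$ and then sees $y_t$. We measure
$$\mathrm{Regret}(T)=\mathbb E\sum_{t=1}^T\log\frac{p(y_t\mid y_1\cdots y_{t-1})}{\hat y_t(y_t)}.$$
This is the total expected KL divergence from the Bayes predictions. Learning is improper, and running time counts arithmetic operations.

### 2.3 The Hankel matrix of a reversible process

Because $A$ is symmetric, $(h_t,h_{t+1})$ and $(h_{t+1},h_t)$ have the same law. The following notions apply to any stationary reversible Markov chain $X_t$ with conditionally independent emissions.

Let $\pi$ be the law of $X_t$, and let $P$ be its self-adjoint Markov operator on $\mathcal H=L^2(\pi)$. Let $D_y$ multiply by the probability of emitting $y$. The operator $B_y=PD_y$ is a contraction that preserves nonnegativity. For $u\in\mathcal Y^t$, put
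$$\alpha(u)=B_{u_t}\cdots B_{u_1}\mathbf 1.$$
By reversibility,
$$\alpha(u)(X_0)=\Pr[(y_{-t},\dots,y_{-1})=u\mid X_0]=\Pr[(y_t,\dots,y_1)=u\mid X_0].$$
Thus $p(u)=\langle\mathbf 1,\alpha(u)\rangle$, and $\alpha(u)/p(u)$ is the posterior density of the next hidden state.

A *test* of length $t$ is a function $f:\mathcal Y^t\to[-1,1]$. It may be given by a randomized procedure with values in $[-1,1]$ and mean $f(u)$. Its *embedding* is $\mu_f=\sum_uf(u)\alpha(u)$. Past and future are independent given $X_0$, so for tests of lengths $t,t'$,
$$\langle\mu_f,\mu_g\rangle=\mathbb E\big[f(y_{-t},\dots,y_{-1})\,g(y_{t'},\dots,y_1)\big].\tag{1}$$
These inner products can therefore be estimated from observations alone.

The *Hankel matrix* at length $L$ is $H(u,v)=\langle\alpha(u),\alpha(v)\rangle$, for $u,v\in\mathcal Y^L$. It is positive semidefinite, a property known as reflection positivity.

**Definition 2.2.** The process has *Hankel complexity at most $Z$ at length $L$* if, for some distribution $p^\circ$ on $\mathcal Y^L$ that is positive wherever $p$ is, the eigenvalues of $H(u,v)/\sqrt{p^\circ(u)p^\circ(v)}$ satisfy $\sum_j\lambda_j^{1/4}\le Z$.

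The $\lambda_j$ are the squared singular values of the map $\mathcal M:L^2(p^\circ)\to\mathcal H$, $f\mapsto\mu_f$. Since $\mathcal M\mathbf 1=\mathbf 1$, we have $Z\ge1$. A shorter test is regarded as a function of the last symbols of a word of length $L$, which leaves its embedding unchanged.

## 3 The algorithm

The learner holds tests $f_1\equiv1,f_2,\dots,f_r$ of length at most $L$. Define
$$Mx=\sum_ix_i\mu_{f_i},\qquad\Phi=\big[\,M,\ (B_yM)_{y\in\mathcal Y}\,\big],\qquad G=\Phi^*\Phi.$$
Let $\iota_0$ and $\iota_y$ embed $\mathbb R^r$ as the corresponding blocks of $\mathbb R^{r(q+1)}$. The vector $B_y\mu_f$ is the embedding of the test $uy'\mapsto f(u)\mathbb 1[y'=y]$. So (1) lets us estimate $G$ to operator-norm error $\theta^2$, for a small parameter $\theta$. Adding $2\theta^2I$ gives a symmetric matrix with
$$G+\theta^2I\preceq\hat G\preceq G+3\theta^2I.\tag{2}$$

**The predictor.** The matrix $\hat G$ defines a distribution $\hat p$, one symbol at a time. Given $u\in\mathcal Y^t$, fix $x_0=e_1$ and solve the least-squares problem
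$$J(u)=\min_{x_1,\dots,x_t\in\mathbb R^r}\sum_{s=1}^t\|\xi_s(x)\|_{\hat G}^2,\qquad\xi_s(x)=\iota_0x_s-\frac{\iota_{u_s}x_{s-1}}{\hat p(u_s\mid u_{<s})}.\tag{3}$$
Here $\|\xi\|_{\hat G}^2=\xi^\top\hat G\xi$. One can view $Mx_s$ as a guess for the posterior density, and $\Phi\xi_s$ as its violation of Bayes' rule.

At the minimizer, let $w_y$ be the least positive integer multiple of $\theta^2$ that is at least $(\iota_0e_1)^\top\hat G\,\iota_yx_t$. Set $\hat p(y\mid u)=w_y/\sum_{y'}w_{y'}$.

**New tests.** Candidates come from the residuals of (3). For $1\le s\le L$ and $1\le i\le r(q+1)$, define a test $g_{s,i}$ of length $s$ by the following procedure. Continue the given word to $U\in\mathcal Y^L$ by sampling from $\hat p$. Solve (3) for $U$, and return coordinate $i$ of
$$\hat G^{1/2}\xi_s(x)/\sqrt{J(U)}.$$
We have $J(U)>0$ because $x_0\ne0$. The *residual tests* are the $g_{s,i}$ and their restrictions $g^y_{s,i}(u)=g_{s,i}(uy)$.

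The *novelty* of a test is
$$\mathrm{nov}(g)=\theta^2+\min_x\big(\|\mu_g-Mx\|^2+\theta^2\|x\|^2\big).$$

> **Algorithm 1: batch learning**
>
> 1. Input: length $L$, accuracy $\varepsilon$, complexity bound $Z$.
> 2. Set $\theta=(\varepsilon/(6LqZ))^{12}$ and $r_{\max}=(6Z)^{4/3}\theta^{-2/3}$. Start with the test $f_1\equiv1$.
> 3. Compute $\hat G$ from fresh samples, and let $\hat p$ be its predictor.
> 4. From fresh samples, estimate the novelty of each residual test within a factor $1\pm0.1$.
> 5. If some estimate exceeds $3\theta^2$ and $r\le r_{\max}$, append one such test and go to step 3. Otherwise return $\hat p$.

The online algorithm mixes predictors trained on earlier parts of the trajectory. Its parameters are set in Appendix C.

> **Algorithm 2: online prediction**
>
> 1. Divide time into phases of $n_e$ epochs. An epoch consists of $n_b$ blocks of length $L$, followed by $2L$ idle steps.
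> 2. In epoch $j$ of a phase, predict each block using the equal-weight mixture of $\hat p_1,\dots,\hat p_{j-1}$ and the uniform distribution on $\mathcal Y^L$.
> 3. After epoch $j$, draw windows of length $2L+3$ at independent uniform block starts in that epoch. Run Algorithm 1 on them to obtain $\hat p_j$.
> 4. Predict uniformly on idle steps and in a final incomplete phase.

## 4 Analysis

We begin with the precise statements. All unspecified constants are absolute, and $\varepsilon,\delta\in(0,1)$.

**Theorem 1 (Main).** *For every symmetric system with parameters $(m,q,R)$ and every $T\ge(mqR/\varepsilon)^{O(m)}$, Algorithm 2 has $\mathrm{Regret}(T)\le\varepsilon T$. It takes time $(mqR/\varepsilon)^{O(m)}$ per step.*

**Theorem 2 (Batch).** *Let $L\ge2$. Given independent trajectories of length $2L+3$ from such a system, Algorithm 1 with $Z=(LR)^{O(m)}$ uses $\mathrm{poly}((LR)^m,q,1/\varepsilon,\log(1/\delta))$ time and samples. With probability at least $1-\delta$, its output satisfies $\mathrm{TV}(p,\hat p)\le\varepsilon$ on $\mathcal Y^L$. The conditional probabilities of $\hat p$ are computable within the same time bound.*

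Section 4.1 bounds the Hankel complexity, and Section 4.2 deduces Theorem 2. Appendix C passes to a single trajectory.

### 4.1 Spectral decay under an arbitrary channel

**Theorem 3 (Decay of the Hankel spectrum).** *There is an absolute constant $c$ such that, for every symmetric system, every $L\ge2$ and every $\tau\in(0,1]$, the eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$ of $H(u,v)/\sqrt{p(u)p(v)}$ satisfy*
$$\sum_j\lambda_j^\tau\le(LR)^{cm/\tau}.$$
*In particular, the Hankel complexity is $(LR)^{O(m)}$, and*
$$\lambda_j\le\exp\left(-\frac{\log^2j}{4cm\log(LR)}\right)\qquad\text{for }j\ge(LR)^{2cm}.$$

*Proof.* Let $\mathbf z=(z_{-1},\dots,z_{-L})$. Its covariance $\Sigma$ has blocks $CA^{|i-j|}C^\top$. The covariance $K$ of $\mathbb E[\mathbf z\mid h_0]$ has blocks $CA^{i+j}C^\top$. Put $N=\Sigma-K$. Appendix A proves two facts about these matrices.

**Lemma 4.1.** *We have $N\succeq I/4$ and $\det\Sigma/\det N\le(4LR)^m$.*

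**Lemma 4.2.** *There is an integer $k=O(m\log(LR))$ such that, for every integer $\ell\ge1$, we have $K\preceq2^{-\ell}\Sigma$ on a subspace of codimension at most $\ell k$. The $L$ blocks of each vector in this subspace sum to zero.*

Lemma 4.2 is a relative-error counterpart of the wave-filter approximation in [HSZ17]. Relative error matters here, because one more factor of $\log L$ in $k$ would make the final bound quasi-polynomial.

Let $\gamma_1\ge\gamma_2\ge\cdots$ be the eigenvalues of $\Sigma^{-1/2}K\Sigma^{-1/2}$. They are the squared canonical correlations of $\mathbf z$ and $h_0$. The two lemmas and the min-max principle give
$$\prod_j(1-\gamma_j)^{-1}\le(4LR)^m,\qquad\gamma_{\ell k+1}\le2^{-\ell}.\tag{4}$$

For standard Gaussians $U,V$ with correlation $\rho$, the Hermite polynomials satisfy $\mathbb E[\mathrm{He}_n(U)\mid V]=\rho^n\mathrm{He}_n(V)$. Apply this in canonical coordinates. The operator $\mathcal E:F\mapsto\mathbb E[F(\mathbf z)\mid h_0]$ then has squared singular values $\prod_j\gamma_j^{n_j}$, indexed by tuples of nonnegative integers.

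Taking $p^\circ=p$, the map $\mathcal M$ is the contraction $f\mapsto\mathbb E[f\mid\mathbf z]$ followed by $\mathcal E$. This is the only place where the channel enters. Therefore
$$\sum_j\lambda_j^\tau\le\mathrm{Tr}\big[(\mathcal E^*\mathcal E)^\tau\big]=\prod_j(1-\gamma_j^\tau)^{-1}.$$
For $j\le k$, use $1-\gamma^\tau\ge\tau(1-\gamma)$. For the remaining $j$, use (4) and the bound $\sum_{\ell\ge1}-\log(1-e^{-x\ell})\le\pi^2/(6x)$. The logarithm of the product is at most
$$m\log(4LR)+k\log\frac1\tau+\frac{\pi^2k}{6\tau\log2}=O\left(\frac{m\log(LR)}\tau\right).$$
The last claim follows from $j\lambda_j^\tau\le(LR)^{cm/\tau}$ with $\tau=2cm\log(LR)/\log j$. ∎

### 4.2 From spectral decay to learning

Theorem 3 shows that polynomially many nonlinear features suffice. The next proposition shows that Algorithm 1 finds them. Together they prove Theorem 2.

**Proposition 4.3.** *For a process as in Section 2.3 with Hankel complexity at most $Z$ at length $L$, Algorithm 1 returns $\hat p$ with $\mathrm{TV}(p,\hat p)\le\varepsilon$, with probability at least $1-\delta$. Learning and evaluating $\hat p$ take $\mathrm{poly}(Z,L,q,1/\varepsilon,\log(1/\delta))$ time and samples.*

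The proof uses three lemmas, proved in Appendix B. They assume that the estimates in steps 3 and 4 have their stated accuracy. Write $\chi=\mathbb E_{U\sim\hat p}\sqrt{J(U)}$, where $U$ has length $L$.

**Lemma 4.4 (Few tests are added).** *At all times, $r\le r_{\max}$.*

**Lemma 4.5 (Low novelty gives small residuals).** *If every residual test has novelty at most $5\theta^2$, then $\chi\le9Lq^2r\theta$.*

**Lemma 4.6 (Small residuals give accuracy).**
$$\mathrm{TV}(p,\hat p)\le L\left(\sqrt{LqZ^2\chi}+3q\theta\chi+4q\theta^2\right).$$

*Proof of Proposition 4.3.* By Lemma 4.4, the algorithm stops because every novelty estimate is at most $3\theta^2$. Lemma 4.5 then gives
$$\chi\le9Lq^2(6Z)^{4/3}\theta^{1/3}.$$
With our choice of $\theta$, the first term in Lemma 4.6 is at most $0.3\varepsilon^2$. The other two sum to at most $7Lq\theta\le\varepsilon/2$.

It remains to bound the cost. Let $G_g$ be the Gram matrix of $\mu_g,\mu_{f_1},\dots,\mu_{f_r}$. Then $\mathrm{nov}(g)$ is the minimum of the quadratic form $G_g+\theta^2I$ over vectors with first coordinate one. Estimating $G_g$ to operator-norm error $\theta^2/10$ therefore gives the required relative accuracy. By (1), Hoeffding's inequality and a union bound, polynomially many samples make all estimates accurate.

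Each test is specified by one matrix $\hat G$ and a few indices. Evaluating it takes $O(L)$ least-squares solves and calls no earlier test. The total time is thus polynomial. ∎

The same computation solves the filtering problem for a known model. The proof is in Appendix B.4.

**Corollary 4.7 (Nonlinear filtering).** *Suppose we can simulate a symmetric system and evaluate $\varphi:\mathbb R^d\to[-1,1]$. With $\mathrm{poly}((LR)^m,q,1/\varepsilon,\log(1/\delta))$ operations, simulations and evaluations, we can build an estimator $\hat\varphi$ such that, with probability at least $1-\delta$,*
$$\mathbb E\,\big|\hat\varphi(y_1,\dots,y_t)-\mathbb E[\varphi(h_{t+1})\mid y_1,\dots,y_t]\big|\le6\varepsilon\qquad(1\le t\le L).$$

## 5 The role of symmetry

The hidden dynamics can be nonlinear too. Let $(A,C)$ satisfy Definition 2.1, and let $P_0$ be its Gaussian transition kernel. Let $C_0$ be a matrix such that the rows of $C_0$ and $C_0A$ lie in the row space of $C$. For a measurable function $w$ with values in $[1/\kappa,1]$, consider
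$$P(h,dh')\propto w(C_0h')\,P_0(h,dh').\tag{5}$$
This couples the linear modes to the bounded potential $-\log w$, which may have many wells.

**Proposition 5.1.** *The chain (5) is reversible. In stationarity, and under any channel applied to $Ch_t$, its Hankel complexity is at most $\kappa^{3/2}(LR)^{O(m)}$. Hence Theorem 2 holds for it, with an extra factor $\mathrm{poly}(\kappa)$.*

Symmetry, in contrast, cannot be dropped.

**Proposition 5.2.** *Modify Definition 2.1 to allow any $\|A\|\le1$, with $I-AA^\top$ in place of $I-A^2$. Under the Ring-LWE assumption of Appendix E, no algorithm running in time $\mathrm{poly}(d,L,q,R)$ outputs, with probability $2/3$, efficiently computable conditional probabilities satisfying $\mathrm{TV}(p,\hat p)\le1/2$. This holds for $m=2$, even when the system and channel are given.*

## 6 Conclusion

A symmetric system of any dimension, viewed through a few readouts and any channel, has a Hankel matrix of polynomial approximate rank. Reversibility makes the relevant features learnable, and this gives near-optimal prediction in polynomial time without a spectral gap. It remains open to obtain polylogarithmic regret efficiently, to allow control inputs, and to handle noise whose covariance does not commute with $A$.

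## Guide to the Appendix

- Appendix A proves the covariance bounds behind Theorem 3.
- Appendix B completes the analysis of Algorithm 1.
- Appendix C proves the regret bound.
- Appendices D and E prove the two propositions of Section 5.

## A Proof of the covariance bounds

Diagonalize $A$, with eigenvalues $a_l\in[0,1]$, and let $c_l$ be the corresponding columns of $C$. Put $\Sigma_a=(a^{|i-j|})_{i,j\le L}$ and $v_a=(a,\dots,a^L)^\top$. Then
$$\Sigma=\sum_l\Sigma_{a_l}\otimes c_lc_l^\top,\qquad K=\sum_lv_{a_l}v_{a_l}^\top\otimes c_lc_l^\top.$$

### A.1 Proof of Lemma 4.1

For $\omega\in(0,\pi]$, define
$$s_a(\omega)=\frac{1-a^2}{1+a^2-2a\cos\omega},\qquad S(\omega)=\sum_ls_{a_l}(\omega)\,c_lc_l^\top.$$
The matrix $S(\omega)$ is nonincreasing in $\omega$, and $S(\omega)\succeq C(I-A^2)C^\top/4\succeq I/4$. Let $\Delta$ be the adjacency matrix of the path on $L$ vertices.

*Lower bound on $N$.* For $a<1$, the matrix $\Sigma_a-v_av_a^\top$ is the covariance of one mode at times $1,\dots,L$ given its value at time $0$. Conditioning also on time $L+1$ can only reduce it, so
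$$\Sigma_a-v_av_a^\top\succeq(1-a^2)\big((1+a^2)I-a\Delta\big)^{-1}.$$
For $a=1$, both sides vanish. The eigenvalues of $\Delta$ are $2\cos(\pi j/(L+1))$, for $1\le j\le L$. In its eigenbasis, therefore,
$$N\succeq\bigoplus_{j=1}^LS\left(\frac{\pi j}{L+1}\right)\succeq I/4.$$

*Upper bound on $\Sigma$.* Let $\Delta'=e_1e_1^\top+e_Le_L^\top$. For $a<1$,
$$(1-a^2)\Sigma_a^{-1}=(1+a^2)I-a\Delta-a^2\Delta'\succeq(1+a^2)I-a(\Delta+\Delta')\succ0.$$
The matrix $\Delta+\Delta'$ has orthonormal eigenvectors $\phi_0,\dots,\phi_{L-1}$ with eigenvalues $2\cos(\pi j/L)$, and $\phi_0$ is constant. Hence $\phi_j^\top\Sigma_a\phi_j\le s_a(\pi j/L)$ for $j\ge1$. This also holds for $a=1$, when both sides are zero.

In this basis, diagonal block $j\ge1$ of $\Sigma$ is at most $S(\pi j/L)\preceq S(\pi j/(L+1))$. Block zero is at most $LR\,I$. By Fischer's inequality, $\det\Sigma$ is at most the product of the determinants of its diagonal blocks. Dividing by the lower bound on $\det N$ gives
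$$\frac{\det\Sigma}{\det N}\le\frac{(LR)^m}{\det S(\pi L/(L+1))}\le(4LR)^m.\qquad∎$$

### A.2 Proof of Lemma 4.2

Identify $x\in\mathbb R^L$ with the polynomial $x(\zeta)=\sum_{i=1}^Lx_i\zeta^i$. Let $n=\lceil\log_2(12L^{3/2}R^{1/2})\rceil$ and $\rho_i=1-2^{-i}$. Let $V$ consist of those $x$ that vanish to order at least $\ell$ at each of $\rho_0,\dots,\rho_n$ and $1$. Its codimension is at most $\ell(n+2)$. We claim that for $x\in V$ and $a\in[0,1]$,
$$x(a)^2\le4^{-\ell}\left(x^\top\Sigma_ax+\frac{\|x\|^2}{4R}\right).\tag{6}$$

Suppose first that $a\in[\rho_i,\rho_{i+1}]$ with $i<n$. The function $\psi(\zeta)=(\zeta-\rho_i)/(1-\rho_i\zeta)$ has modulus one on the unit circle, and $|\psi(a)|\le1/2$. The quotient $x/\psi^\ell$ is analytic on the closed disc. So its squared modulus at $a$ is at most the Poisson average of $|x|^2$. The Poisson kernel at $a$ has Fourier coefficients $a^{|j|}$, so this average is $x^\top\Sigma_ax$.

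Suppose next that $a\ge\rho_n$. On the disc $|\zeta-1|\le1/L$, we have $|x(\zeta)|\le e\sqrt L\|x\|$. The Schwarz lemma gives
$$|x(a)|\le e\sqrt L\,\|x\|\,(L2^{-n})^\ell\le2^{-\ell}\frac{\|x\|}{2\sqrt R}.$$
This proves (6).

View $\mathbf x\in V\otimes\mathbb R^m$ as an $L\times m$ matrix $X$. Apply (6) to each $Xc_l$ at $a=a_l$, and sum. Since $\sum_l\|Xc_l\|^2\le R\|\mathbf x\|^2$ and $\Sigma\succeq I/4$,
$$\mathbf x^\top K\mathbf x\le4^{-\ell}\big(\mathbf x^\top\Sigma\mathbf x+\|\mathbf x\|^2/4\big)\le2^{-\ell}\,\mathbf x^\top\Sigma\mathbf x.$$
Take $k=m(n+2)$. The blocks of $\mathbf x$ sum to zero because every element of $V$ vanishes at $1$. ∎

## B Analysis of the batch algorithm

### B.1 Proof of Lemma 4.4

By the Schur complement formula, appending $g$ multiplies $\det(I+M^*M/\theta^2)$ by $\mathrm{nov}(g)/\theta^2\ge3/1.1>2$. The determinant is at least $2$ initially, so it is always at least $2^r$.

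We can write $M=\mathcal MF$, where $F:\mathbb R^r\to L^2(p^\circ)$ has columns $f_i$ and norm at most $\sqrt r$. Using $\log(1+x)\le4x^{1/4}$,
$$r\log2\le\sum_j\log(1+r\lambda_j/\theta^2)\le4r^{1/4}\theta^{-1/2}Z.$$
Hence $r\le(6Z)^{4/3}\theta^{-2/3}$. ∎

### B.2 Proof of Lemma 4.5

Let $\Pi=(M^*M+\theta^2I)^{-1}M^*$, so that $\Pi\mu_g$ attains the minimum in $\mathrm{nov}(g)$. By hypothesis, each residual test satisfies
$$\|\mu_g-M\Pi\mu_g\|\le2\theta,\qquad\|\Pi\mu_g\|\le2.\tag{7}$$

Fix $U\in\mathcal Y^L$, and let $x$ solve (3). Compare it with the sequence
$$x'_0=e_1,\qquad x'_s=\Pi\alpha(U_{\le s})/\hat p(U_{\le s}).$$
Then $\xi_s(x')=\Xi(U_{\le s})/\hat p(U_{\le s})$, where
$$\Xi(y)=\iota_0\Pi\alpha(y)-\iota_ye_1,\qquad\Xi(uy)=\iota_0\Pi\alpha(uy)-\iota_y\Pi\alpha(u)\quad(u\text{ nonempty}).$$
The normal equations for (3) give $J(U)=\sum_s\xi_s(x)^\top\hat G\,\xi_s(x')$. Divide by $\sqrt{J(U)}$ and average over $U\sim\hat p$. In term $s$, the prefix probability cancels, and averaging over the continuation produces the residual tests. Thus
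$$\chi=\sum_{s,i}e_i^\top\hat G^{1/2}v_{s,i}\le\sum_{s,i}\|v_{s,i}\|_{\hat G},\qquad v_{s,i}=\sum_{u\in\mathcal Y^s}g_{s,i}(u)\,\Xi(u).$$

Fix $s\ge2$ and $i$, and drop these subscripts. We have
$$v=\iota_0\Pi\mu_g-\sum_y\iota_y\Pi\mu_{g^y},\qquad\mu_g=\sum_yB_y\mu_{g^y}.$$
Consequently,
$$\Phi v=(M\Pi\mu_g-\mu_g)-\sum_yB_y(M\Pi\mu_{g^y}-\mu_{g^y}).$$
By (7), $\|\Phi v\|\le2(q+1)\theta$ and $\|v\|\le2\sqrt{q+1}$. For $s=1$, the vector $g(y)e_1$ replaces $\Pi\mu_{g^y}$ and represents $\mu_{g^y}$ exactly, so the same bounds hold.

Now (2) gives $\|v\|_{\hat G}\le\|\Phi v\|+\sqrt3\,\theta\|v\|\le4(q+1)\theta$. There are $Lr(q+1)$ terms, and $4(q+1)^2\le9q^2$. ∎

### B.3 Proof of Lemma 4.6

*Sizes of messages.* By Cauchy–Schwarz,
$$\sum_{u\in\mathcal Y^L}\|\alpha(u)\|\le\Big(\sum_u\frac{\|\alpha(u)\|^2}{p^\circ(u)}\Big)^{1/2}=\Big(\sum_j\lambda_j\Big)^{1/2}\le Z^2.$$
The triangle inequality extends this to shorter lengths. For a word $v$ of length $n\le L$, put $\beta(v)=(B_{v_n}\cdots B_{v_1})^*\mathbf 1$. If $n\ge1$, then $\beta(v)=D_{v_1}\alpha(v_n\cdots v_2)$. Hence, also for $n=0$,
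$$\sum_{v\in\mathcal Y^n}\|\beta(v)\|\le qZ^2.\tag{8}$$
Since the operators preserve nonnegativity, $\|B_{v_n}\cdots B_{v_1}\psi\|_{L^1(\pi)}\le\langle\beta(v),|\psi|\rangle\le\|\beta(v)\|\|\psi\|$.

*Propagation of residuals.* Fix $u\in\mathcal Y^t$ with $t\le L$, and let $x$ solve (3). Each $\Phi\xi_s$ has norm at most $\sqrt{J(u)}$. Unrolling the definition of $\xi_s$ gives
$$\hat p(u)Mx_t=\alpha(u)+\sum_{s=1}^t\hat p(u_{\le s})\,B_{u_t}\cdots B_{u_{s+1}}\Phi\xi_s.$$
Therefore
$$\Big\|Mx_t-\frac{\alpha(u)}{\hat p(u)}\Big\|_{L^1(\pi)}\le\Gamma(u)\sqrt{J(u)},\qquad\Gamma(u)=\sum_{s=1}^t\frac{\hat p(u_{\le s})\|\beta(u_{>s})\|}{\hat p(u)}.\tag{9}$$
By (8), $\mathbb E_{\hat p}\Gamma\le LqZ^2$.

*One-step error.* By (2), the number $(\iota_0e_1)^\top\hat G\iota_yx_t$ is within $3\theta^2\|x_t\|$ of $\langle\mathbf 1,B_yMx_t\rangle$. Here $\|x_0\|=1$, and $\theta\|x_t\|\le\sqrt{J(u)}$ for $t\ge1$. Rounding to $w_y$ increases the distance to any nonnegative number by at most $\theta^2$. Since $\sum_y|\langle\mathbf 1,B_y\psi\rangle|\le\|\psi\|_{L^1(\pi)}$, we obtain
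$$\sum_y\Big|w_y-\frac{p(uy)}{\hat p(u)}\Big|\le e(u):=(\Gamma(u)+3q\theta)\sqrt{J(u)}+4q\theta^2.$$
Normalizing both vectors shows that, when $p(u)>0$,
$$\mathrm{TV}\big(p(\cdot\mid u),\hat p(\cdot\mid u)\big)\le e(u)\,\hat p(u)/p(u).$$

*Summing over time.* Couple $p$ and $\hat p$ maximally, one symbol at a time. Both produce the prefix $u$ with probability at most $\min(p(u),\hat p(u))$. So they first disagree immediately after $u$ with probability at most $\hat p(u)\min(1,e(u))$.

The value $J$ cannot decrease when a word is extended, so $\mathbb E_{\hat p}\sqrt J\le\chi$ at every length. Using $\min(1,x)\le\sqrt x$ and Cauchy–Schwarz,
$$\mathbb E_{\hat p}\min(1,e)\le\sqrt{LqZ^2\chi}+3q\theta\chi+4q\theta^2.\tag{10}$$
Sum over $t=0,\dots,L-1$. ∎

### B.4 Proof of Corollary 4.7

Run Algorithm 1 on simulated data. The entries of $M^*\varphi$ are the expectations of $\varphi(h_0)$ times a test of the past, so simulation estimates this vector to Euclidean error $\theta^2$. Let $\hat\varphi(u)$ be the inner product of the estimate with $x_t$, clipped to $[-1,1]$.

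By (9), the unclipped value is within $e(u)$ of $\frac{p(u)}{\hat p(u)}\mathbb E[\varphi(h_{t+1})\mid u]$. By (10), the mean error under $\hat p$ is at most
$$2\,\mathbb E_{\hat p}\min(1,e)+\mathbb E_{\hat p}|p/\hat p-1|\le4\varepsilon.$$
Changing the measure to $p$ adds at most $2\varepsilon$. ∎

## C Proof of the main regret bound

A single trajectory need not explore the stationary law. On a short window, however, all the slow modes together act as one constant offset in $\mathbb R^m$. We first allow such an offset to have an arbitrary bounded law.

### C.1 Random offsets

**Lemma C.1.** *In a symmetric system, replace $z_t$ by $z_t+b$, where $b$ is constant in time, independent of the system, and satisfies $\|b\|^2\le R$. The process, with reversible hidden state $(h_t,b)$, has Hankel complexity $(LR)^{O(m)}$.*

*Proof.* Let $E=\mathbf 1_L\otimes I_m$ and $v=1/(8L)$. By Lemma 4.1, $N'=N-vEE^\top\succeq N/2$. We can therefore generate the past readouts as
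$$\mathbb E[\mathbf z\mid h_0]+Eb'+\mathcal N(0,N'),\qquad b'=b+\mathcal N(0,vI),$$
with independent noise terms. The density of $b'$ relative to $\mathcal N(0,(R+v)I)$ is at most $\kappa_0=\sqrt e\,(1+8LR)^{m/2}$.

In a reference model, give $b'$ this Gaussian law, and let $p^\circ$ be the law of the resulting word. The map $\mathcal M$ is a composition of four maps:

1. averaging over the channel, which is a contraction;
2. Gaussian conditional expectation given $(h_0,b')$;
3. the change to the true law of $b'$, which has norm at most $\sqrt{\kappa_0}$;
4. conditional expectation given $(h_0,b)$, which is a contraction.

For the second map, the matrices $K,\Sigma$ become $K'=K+(R+v)EE^\top$ and $\Sigma'=\Sigma+R\,EE^\top$. As quadratic forms, these agree with $K,\Sigma$ on the subspaces of Lemma 4.2. Since $E$ has rank $m$,
$$\frac{\det\Sigma'}{\det N'}\le2^m(1+4LR)^m\frac{\det\Sigma}{\det N}\le(LR)^{O(m)}.$$
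Thus (4) holds with $(LR)^{O(m)}$ in its first inequality. The rest of the proof of Theorem 3 applies with $\tau=1/4$. ∎

### C.2 Proof of Theorem 1

**Parameters.** Let $\Lambda=\lceil c_1mqR/\varepsilon\rceil$, for a large absolute constant $c_1$, and let $L=\Lambda^2$. Partition the ball of radius $\Lambda^2$ in $\mathbb R^m$ into $n_c=\Lambda^{O(m)}$ cells of diameter at most $1/(2\Lambda^2)$. Put
$$n_e=\Lambda n_c,\qquad\varepsilon_1=\frac1{\Lambda n_e}.$$
Run Algorithm 1 with accuracy and failure probability $\varepsilon_1$, using the bound of Lemma C.1 with $2\Lambda^4$ in place of $R$. It needs $n=\Lambda^{O(m)}$ windows.

Choose a time scale $t_*$ that is a sufficiently large fixed power of $nn_e\Lambda$, and let $n_b=t_*^3$. A phase then has length $T_0=\Lambda^{O(m)}$. Assume $T\ge\Lambda T_0$.

By stationarity, it suffices to study one phase. Let $U$ be the word in a uniformly random block of that phase, and let $\bar p$ be the mixture used to predict it.

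**Fast and slow modes.** Call a mode slow if its eigenvalue exceeds $1-1/t_*$. Write $z_t=z_t^{\rm f}+b_t$, where $b_t$ collects the slow modes. The two parts are independent.

The fast part receives fresh noise of covariance at least $(1-2R/t_*)I\succeq I/2$. After scaling by $\sqrt2$, it satisfies Definition 2.1. In particular, its window covariances are at least $I/8$. We also have
$$\mathbb E\|b_{t+j}-b_t\|^2\le\frac{2mRj}{t_*},\qquad\|\mathrm{Cov}(z_t^{\rm f},z_{t+j}^{\rm f})\|\le Re^{-j/t_*}.\tag{11}$$
A Gaussian tail bound shows that $\|b_t\|\le\Lambda^2$ throughout the phase, except with probability $2mT_0e^{-\Lambda^3/2}\le1/\Lambda$.

**An ideal experiment.** Consider the $n'=nn_e+1$ windows formed by the training windows and the block $U$. Each has length at most $3L$. Condition on their positions and on the slow path. In the ideal experiment, each window has its own independent copy of the fast process and of the channel noise, and $b_t$ is frozen at its value at the start of the window.

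With probability $1-O(n'^2t_*^2/n_b)$, the windows are at least $t_*^2$ steps apart. Both experiments then apply the same channel to a Gaussian vector. By [DMR18] and Pinsker's inequality,
$$\mathrm{TV}\big(\mathcal N(\nu_0,V_0),\mathcal N(\nu_1,V_1)\big)\le\tfrac32\big\|V_0^{-1/2}V_1V_0^{-1/2}-I\big\|_F+\tfrac12\big\|V_0^{-1/2}(\nu_1-\nu_0)\big\|.$$
Take $V_0\succeq I/8$ to be the ideal covariance, and average over positions and slow paths. By (11), the two experiments differ in total variation by
$$O\left(\frac{n'^2}{t_*}+n'LmR\,e^{-t_*}+L\sqrt{\frac{n'mR}{t_*}}\right)\le\frac1\Lambda.$$

**Most blocks are covered by an earlier model.** Work in the ideal experiment, and fix a slow path that stays in the ball. Let $p_b$ be the word law of the fast system with offset $b$. Let $p^{(i)}$ be the average of $p_b$ over the offsets at the block starts of epoch $i$.

The training windows of epoch $i$ are independent samples of a process covered by Lemma C.1. By Proposition 4.3, $\mathrm{TV}(\hat p_i,p^{(i)})\le\varepsilon_1$ for all $i$, except with probability $1/\Lambda$.

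Call a cell *frequent* in an epoch if it contains at least a $1/n_e$ fraction of that epoch's offsets. Call a block *covered* if its offset lies in a cell that was frequent in an earlier epoch. Each cell contributes at most $n_b$ uncovered blocks before the first epoch in which it is frequent, and at most $n_b$ in that epoch. The uncovered fraction is thus at most $2n_c/n_e=2/\Lambda$.

Suppose the chosen block has offset $b$ and is covered by epoch $i$. Its word $U\sim p_b$ is independent of the trained models. Offsets in the same cell satisfy $\mathrm{TV}(p_b,p_{b'})\le\sqrt{2L}\,\|b-b'\|\le1/\Lambda$. Hence every set $\mathcal S$ of words satisfies
$$p_b(\mathcal S)\le1/\Lambda+n_e\,p^{(i)}(\mathcal S).$$
Take $\mathcal S=\{u:\hat p_i(u)<\varepsilon_1p(u)\}$. Then $\hat p_i(\mathcal S)\le\varepsilon_1$, so $p^{(i)}(\mathcal S)\le2\varepsilon_1$ and $p_b(\mathcal S)\le3/\Lambda$.

**Assembling the bound.** In the real experiment, we conclude that $\bar p(U)\ge\varepsilon_1p(U)/n_e$ with probability $1-O(1/\Lambda)$. We always have $\bar p(U)\ge q^{-L}/n_e$. Since $U$ has law $p$, writing $\mathrm{Ent}$ for Shannon entropy,
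$$\mathbb E[-\log\bar p(U)]\le\mathrm{Ent}(y_1,\dots,y_L)+O(m\log\Lambda)+O(L\log q/\Lambda).$$

The Bayes predictor can only improve if it is told the hidden state preceding each block. So its expected loss on a block is at least
$$\mathrm{Ent}(y_1,\dots,y_L\mid h_0)\ge\mathrm{Ent}(y_1,\dots,y_L)-\tfrac m2\log(4LR).$$
Here we used data processing, $I(h_0;z_1,\dots,z_L)=\frac12\log(\det\Sigma/\det N)$, and Lemma 4.1.

Idle steps and the final incomplete phase make up an $O(1/\Lambda)$ fraction of the time, and cost at most $\log q$ each. Therefore
$$\frac{\mathrm{Regret}(T)}T=O\left(\frac{m\log\Lambda}{\Lambda^2}+\frac{\log q}\Lambda\right)\le\varepsilon.\qquad∎$$

## D Proof of Proposition 5.1

Let $\pi_0$ and $\mathbb E_0$ refer to the Gaussian system. The normalizer $\bar w$ in (5) lies in $[1/\kappa,1]$ and depends only on $C_0Ah$. So both $w$ and $\bar w$ are functions of $z=Ch$.

Define $\pi=g\,\pi_0$ with $g\propto w\bar w$. Then $\kappa^{-2}\le g\le\kappa^2$. The measure $\pi(dh)P(h,dh')$ is proportional to $w(z)w(z')\,\pi_0(dh)P_0(h,dh')$, which is symmetric. This proves reversibility.

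Relative to the Gaussian law, $(h_{-L},\dots,h_{-1})$ has a density $W(\mathbf z)$ that depends only on the readouts. It may be exponentially large, but we need only a conditional average of it.

Let $\hat h=\mathbb E_0[h_{-1}\mid\mathbf z]$, so that $z_{-1}=C\hat h$. The error $h_{-1}-\hat h$ is Gaussian and independent of $\mathbf z$, and this remains true after reweighting by any function of $\mathbf z$. Reweighting by $W$ and reweighting by $g(z_{-1})$ both give $h_{-1}$ the law $\pi$. Gaussian convolution is injective, so they also give $\hat h$ the same law. That is,
$$\mathbb E_0[W\mid\hat h]=g(z_{-1})\le\kappa^2.$$

For $f\in L^2(p)$, put $F=\mathbb E[f\mid\mathbf z]$ and $\tilde F=\mathbb E_0[FW\mid\hat h]/\bar w(z_{-1})$. Conditional Cauchy–Schwarz gives
$$\mathbb E_0\tilde F^2\le\kappa^4\,\mathbb E_0[F^2W]\le\kappa^4\|f\|^2.$$
Under the Gaussian law, $h_0$ and $\mathbf z$ are independent given $\hat h$. Bayes' rule therefore gives
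$$\mu_f(h_0)=\frac{w(z_0)}{g(z_0)}\,\mathbb E_0[\tilde F\mid h_0].$$
Multiplication by $w/g$ has norm at most $\kappa$ from $L^2(\pi_0)$ to $L^2(\pi)$. So the singular values of $\mathcal M$ are at most $\kappa^3$ times those of the operator $\mathcal E$ in Theorem 3. The bound proved there, with $\tau=1/4$, and Proposition 4.3 finish the proof. ∎

## E Proof of Proposition 5.2

We use the following normal form of the Ring-LWE assumption [LPR10]. Let $n$ be a power of two, $\sigma=n^2$, and $n^6\le Q\le\mathrm{poly}(n)$. Let $a$ be uniform in $\mathbb Z_Q[x]/(x^n+1)$. Let $s,e$ have independent coefficients drawn from $\mathcal N(0,\sigma^2)$ and rounded to integers. The assumption is that, for some such $Q$, no polynomial-time algorithm distinguishes $(a,as+e)$ from a uniform pair with constant advantage.

**The system.** Lift $a$ to coefficients in $[-Q/2,Q/2]$. The hidden state has two white-noise coordinates $\xi_t,\xi'_t$, and a component in $\mathbb R[x]/(x^n+1)$. That component starts at a standard Gaussian $g$ and is multiplied by $x^{-1}$ at each step, which is an orthogonal map. Reading constant coefficients gives, for $t=0,\dots,n-1$,
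$$z_t=\big(Qn^3\sigma g_t+\xi_t,\ \ \sigma(ag)_t+\sigma\xi'_t\big).$$
Condition 2 holds with $R=\mathrm{poly}(n)$.

Divide $[-\frac12,\frac12)$ into $Qn$ equal intervals. The channel reports the interval containing $z_t^{(1)}/(Qn^3)$ modulo one, together with $\lfloor z_t^{(2)}\rfloor$ modulo $Q$. Thus $q=Q^2n$, and we take $L=n$.

**Simulation.** Write $\sigma g=s+\delta$ and $\sigma\xi'=e+\delta'$, where $s,e$ are the nearest integer vectors. Up to total variation $O(n/\sigma)$, the pair $(\delta,\delta')$ is uniform on a cube and independent of $(s,e)$. The noise $\xi$ changes some reported interval with probability $O(1/n)$.

Given a challenge $(a,b)$, draw $\delta,\delta'$ uniformly. Form the word $U$ from the intervals containing the $\delta_t$ and the values $\lfloor b+a\delta+\delta'\rfloor$ modulo $Q$. If $b=as+e$, the law of $U$ is within $O(1/n)$ of $p$. If $b$ is uniform, then $U$ is uniform and independent of $a$.

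**Distinguishing.** With probability $1-o(1)$, all coefficients of $s,e$ have magnitude at most $\sigma\sqrt n$. Given $s$, $e$ and the intervals, each second component has $O(1)$ possible values. So $p$ puts mass $1-o(1)$ on a set $\mathcal S$ with
$$|\mathcal S|\le\big(Qn\cdot O(n^5)\big)^n\le(q/4)^n.$$

Run the supposed algorithm on this system, and accept if $\hat p(U)\ge(2/q)^n$. A uniform word is accepted with probability at most $2^{-n}$. The rejected words in $\mathcal S$ have $\hat p$-mass at most $2^{-n}$. Hence, whenever $\mathrm{TV}(p,\hat p)\le1/2$, a word from $p$ is accepted with probability at least $1/2-o(1)$. The distinguishing advantage is at least $1/3-o(1)$, contradicting the assumption. ∎
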